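\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand\id{\mathbf 1}
\newcommand\F{\mathcal F}
\newcommand\G{\mathcal G}
\newcommand\ff{\mathbb F}
\renewcommand\gg{\mathbb G}
\renewcommand\P{\mathbb P}
\newcommand\Pb{\bar{\mathbb P}}
\newcommand\Q{\mathbb Q}
\newcommand\R{\mathbb R}
\newcommand\E{\mathbb E}
\newcommand\Hc{\widetilde H}
\newcommand\lb{[\![}
\newcommand\rb{]\!]}
\newcommand\cro[1]{\langle #1\rangle}
\newcommand\norm[1]{\lVert #1\rVert}
\newcommand\br[1]{|\!|\!|#1|\!|\!|}

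\begin{document}

\title[Capped entropy and stability of martingale spaces]
{Capped entropy and stability of martingale spaces under an arbitrary enlargement of filtration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yor, for an initial enlargement with a partition, and Aksamit, for a partition disclosed at a thin time, showed that entropy governs the inequalities which carry the martingale space $H^p$ into the semimartingale space $S^r$ of the larger filtration. Both assume that all martingales are continuous. We treat an arbitrary enlargement of an arbitrary filtration. Let $1\le r<p<\infty$ and $1/\gamma=1/r-1/p$, and consider finite sums of stochastic integrals whose integrands come from the larger filtration. We prove that their $S^r$-norm is controlled by the $L^p$-norm of the square root of the sum of their two brackets if and only if a \emph{capped entropy} of order $\gamma/2$ is finite. This entropy truncates the upward jumps of the log-likelihood. Its finiteness, which is weaker than finiteness of the usual entropy, implies that $H^p$ embeds in $S^r$. For a random time with a real mark we reduce the criterion to a single expectation, under an absolute continuity condition. That condition is automatic for thin times with discrete marks, and it is necessary when all martingales are continuous.
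\end{abstract}

\maketitle

\section{Introduction}

When a filtration $\ff$ is enlarged to $\gg$, an $\ff$-martingale may acquire a drift, and one would like to bound this drift by the amount of information added. Meyer \cite{Me} and Yor \cite{Yo1} did so for the initial enlargement with a countable partition, using the entropy of the partition. Meyer also asked how to measure information which is added progressively. Ankirchner, Dereich and Imkeller \cite{ADI2} went beyond partitions by means of decoupling measures and generalised mutual information.

Aksamit \cite{A} recently answered Meyer's question for a discrete mark $\xi$ disclosed at a thin time $\tau$, that is, a time whose graph is covered by the disjoint graphs of $\ff$-stopping times $T_n$ (see \cite{ACJ}). Theorem 3.2 of \cite{A} assumes that the sets $C_n^k=\{\tau=T_n<\infty,\ \xi=k\}$ belong to $\F_\infty$ and that
\begin{equation}\label{C}\tag{\textbf C}
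\text{all $\ff$-martingales are continuous.}
\end{equation}
For integrals $X$ of $\gg$-predictable processes against $\ff$-local martingales, it characterises the inequality $\norm{X}_{S^r(\gg)}\le C\norm{\cro X_\infty^{1/2}}_{L^p}$ by the condition
\begin{equation}\label{old}
\sum_{n,k}\E\Big[\id_{C_n^k}\Big(\log\frac1{\P(C_n^k|\F_{T_n})}\Big)^{\gamma/2}\Big]<\infty,
\qquad \frac1\gamma=\frac1r-\frac1p .
\end{equation}

To our knowledge, all necessary and sufficient conditions of this type rely on \eqref{C}. With jumps only sufficient conditions are available, such as finite mutual information for $p=2$, $r=1$ \cite{ADI2}. In fact entropy is not the right quantity when there are jumps. An event of probability $\varepsilon$ which is resolved in one jump contributes $\log(1/\varepsilon)$ to the log-likelihood, yet knowing it in advance helps to predict only that one jump. We therefore replace the logarithm of a likelihood process $L$ by
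\begin{equation}\label{cap}
\Lambda(L):=\log L_\infty-\sum_{t>0}\Big(\log\frac{L_t}{L_{t-}}-2\Big)^+ ,
\end{equation}
so that each jump counts at most $2$. We call the moments of $\Lambda(L)^+$ \emph{capped entropies}.

Theorem \ref{main} shows that, for \emph{every} pair $\ff\subset\gg$ and $1\le r<p<\infty$, the inequality
\[
\norm{X}_{S^r(\gg)}\le C\,\norm{([X]_\infty+\cro X_\infty)^{1/2}}_{L^p}
\]
holds for finite sums $X$ of stochastic integrals if and only if the capped entropy of order $\gamma/2$ is finite. In this generality the entropy is a supremum over finite pieces of the added information. Theorem \ref{marked} removes the supremum for a marked random time, under an absolute continuity condition. Corollary \ref{thin} is the resulting form of Aksamit's theorem, with neither \eqref{C} nor $\F_\infty$-measurability. As in \cite{A}, the embedding of $H^p(\ff)$ in $S^r(\gg)$ is a consequence of the inequality and is not claimed to be equivalent to it. Section \ref{s:ex} shows that the cap, the two brackets and the finite sums are all needed.

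Several of our tools are borrowed. Reading an enlargement as a change of measure is the method of \cite{ADI2}; see also \cite{So}. The approximation by piecewise initial enlargements is used in \cite{ADI1}. The reduction to a moment of one increasing process follows \cite{Yo1,A}. Here that process is a variant of the Hellinger process, which, like the truncation of likelihood ratios, comes from the theory of absolute continuity of measures \cite[Chapter IV]{JS}.

\section{General enlargement as a change of measure}\label{s:2}

\subsection{Preliminaries}
Let $\ff\subset\gg$ be filtrations satisfying the usual conditions on a complete probability space $(\Omega,\G,\P)$. We fix
\[
1\le r<p<\infty,\qquad \frac1\gamma=\frac1r-\frac1p .
\]
The symbols $\lesssim$ and $\asymp$ hide constants which depend only on $p$ and $r$. We write $\norm{\eta}_q=\E[|\eta|^q]^{1/q}$ for $q>0$. For an event $C$, $z^C$ is the c\`adl\`ag martingale $\P(C|\F_t)$; recall that $\inf_tz^C_t>0$ a.s.\ on $C$.

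The space $H^p(\ff)$ consists of the $\ff$-local martingales $Y$ with $Y_0=0$ and $\norm Y_{H^p}:=\norm{[Y]^{1/2}_\infty}_p<\infty$. For a special $\gg$-semimartingale $X$ with $X_0=0$ and canonical decomposition $X=M+A$, put
\[
\norm X_{S^r(\gg)}:=\norm{[M]_\infty^{1/2}}_r+\Big\lVert\int_0^\infty|dA_t|\Big\rVert_r .
\]
Hypothesis $(\mathcal H')$ says that every $\ff$-local martingale is a $\gg$-semimartingale. Under $(\mathcal H')$, an \emph{integral} is a sum $X=\sum_{j=1}^dG^j\cdot Y^j$, where $d$ is arbitrary, the $G^j$ are bounded and $\gg$-predictable, and the $Y^j$ are locally bounded $\ff$-local martingales. We set
\[
\cro X:=\sum_{j,k}(G^jG^k)\cdot\cro{Y^j,Y^k},\qquad
\br X_p:=\norm{([X]_\infty+\cro X_\infty)^{1/2}}_p .
\]
The brackets $\cro{Y^j,Y^k}$ are computed in $\ff$, and an integral always comes with its representation. We study the inequality
\begin{equation}\label{ineq}
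\norm X_{S^r(\gg)}\le C\,\br X_p\qquad\text{for every integral }X .
\end{equation}
Its best constant is denoted by $C_{p,r}$, with $C_{p,r}=\infty$ if $(\mathcal H')$ fails. By truncation, \eqref{ineq} extends to unbounded integrands. Under \eqref{C} every local martingale is locally bounded after subtracting its initial value, and $\br X_p=\sqrt2\,\norm{\cro X_\infty^{1/2}}_p$.

\subsection{Adding finitely many partitions}
A \emph{finite disclosure} $\pi$ consists of times $0=t_0<\dots<t_n<t_{n+1}=\infty$ and finite partitions $\mathcal P_i\subset\G_{t_i}$, $0\le i\le n$, each refining the previous one. Let $C_i(\omega)$ be the atom of $\mathcal P_i$ containing $\omega$. The likelihood process of $\pi$ is
\begin{equation}\label{Lpi}
L^\pi_t:=\prod_{i=0}^n\frac{z^{C_i}_{t\wedge t_{i+1}}}{z^{C_i}_{t\wedge t_i}} .
\end{equation}

Let $\bar\Omega=\Omega\times\mathcal P_n$, where $\Omega$ carries $\F_\infty$. For $c\in\mathcal P_n$, let $c_i$ be the atom of $\mathcal P_i$ containing $c$, and let $c_{-1}=\Omega$. Let $\Pb$ be the image of $\P$ under $\iota(\omega)=(\omega,C_n(\omega))$. Define $\Q$ by drawing $\omega$ from $\P$ and then drawing $c_0,\dots,c_n$ in turn, with $c_i\subset c_{i-1}$ chosen with probability $z^{c_i}_{t_i}/z^{c_{i-1}}_{t_i}$ (uniformly, if the denominator vanishes). For $t\in[t_i,t_{i+1})$, let $\bar\F_t$ be the $\Q$-completion of $\F_t\otimes\sigma(c_i)$.

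\begin{lemma}\label{dec1}
Every $\ff$-local martingale is a $(\Q,\bar\ff)$-local martingale, and the locally bounded ones keep their brackets. Moreover $\Pb\ll\Q$, and the density process $L$ satisfies $L_0=1$ and $L\circ\iota=L^\pi$. On $(t_i,t_{i+1}]\cap\{L_->0\}$ we have $dL/L_-=dz^{c_i}/z^{c_i}_-$.
\end{lemma}

\begin{proof}
Given $\omega$, the $\Q$-probability that $c_i=C$ is an $\F_{t_i}$-measurable variable $q_i(C)$. Let $Y$ be an $\ff$-martingale, $s\in[t_i,t_{i+1})$, $t>s$ and $B\in\F_s$. Then
\[
\E_\Q[(Y_t-Y_s)\id_B\id_{\{c_i=C\}}]=\E[(Y_t-Y_s)\id_B\,q_i(C)]=0 .
\]
This proves the first assertion; for the brackets apply it to $Y^2-\cro Y$. Since $q_n(C_n)>0$ a.s., we have $\Pb\ll\Q$. The density is $L_t=z^{c_i}_t/q_i(c_i)$ on $[t_i,t_{i+1})$. By the definition of $\Q$ this formula also holds at $t_{i+1}$, and the remaining assertions follow.
\end{proof}

\subsection{Adding a marked random time}\label{s:marked}
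Let $\tau$ be any random time with values in $[0,\infty]$ and $\xi$ any real random variable. The progressive enlargement with $(\xi,\tau)$ is
\begin{equation}\label{xitau}
\G_t=\bigcap_{s>t}\F_s\vee\sigma\big(g(\tau,\xi)\id_{\{\tau\le s\}}: g\text{ Borel}\big).
\end{equation}
In this setting we take $\bar\Omega=\Omega\times[0,\infty]\times\R$, with points $(\omega,u,x)$ and the product of $\F_\infty$ with the Borel $\sigma$-field. Let $\Pb$ be the image of $\P$ under $\iota(\omega)=(\omega,\tau(\omega),\xi(\omega))$. Let $\nu$ be the $\ff$-dual optional projection of the random measure $\delta_{(\tau,\xi)}$ \cite[Chapter III]{Ja}, extended by $\nu(\{\infty\}\times dx)=\P(\tau=\infty,\xi\in dx|\F_\infty)$. Put
\[
\Q(d\omega,du,dx):=\P(d\omega)\,\nu(\omega;du,dx).
\]
Equivalently, $\E_\Q[Y_\infty\, g(u,x)]=\E[Y_\tau\, g(\tau,\xi)]$ for bounded $\ff$-martingales $Y$ and bounded Borel $g$.

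Let $\bar\F^0_t$ be generated by $(u,x)$ and by the variables $U_{u+t}(\omega)$, where $U$ is $\ff$-optional and $U_\infty$ is $\F_\infty$-measurable. These $\sigma$-fields increase, because a delayed optional process is optional. Let $\bar\ff$ be their usual $\Q$-augmentation. Let $\mathcal D$ be the set of finite sums
\begin{equation}\label{D}
Z_t=\sum_jg_j(u,x)\,(Y^j_{u+t}-Y^j_u),
\end{equation}
with $g_j$ bounded Borel functions and $Y^j$ bounded $\ff$-martingales. To $Z$ we associate $X=\sum_j(g_j(\tau,\xi)\id_{\rb\tau,\infty\lb})\cdot Y^j$. This process and its brackets are defined pathwise, without $(\mathcal H')$.

\begin{lemma}\label{dec2}
\textup{(i)} If $Y$ is a square integrable $\ff$-martingale, then $\E_\Q[Y_\infty|\bar\F_t]=Y_{u+t}$.

\textup{(ii)} Each $Z\in\mathcal D$ is a bounded $\Q$-martingale, and
$(Z,[Z],\cro Z)_t\circ\iota=(X,[X],\cro X)_{\tau+t}$.

\textup{(iii)} Each bounded $\Q$-martingale null at $0$ is the $L^2(\Q)$-limit of a uniformly bounded sequence in $\mathcal D$.

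\textup{(iv)} If $\Pb\ll\Q$, the density process $L$ satisfies $L_0=1$.
\end{lemma}

\begin{proof}
By Doob's inequality $Y_\infty\in L^1(\Q)$. Fix $t$, a bounded optional $U$ and a bounded Borel $g$. The image of $g\,\nu$ under $(u,x)\mapsto u+t$ is an adapted random measure. So the constant process $Y_\infty$ may be replaced by its optional projection $Y$ in the integral below:
\[
\E\int Y_\infty U_{u+t}\,g\,d\nu=\E\int Y_{u+t}U_{u+t}\,g\,d\nu .
\]
Thus $\E_\Q[Y_\infty|\bar\F^0_t]=Y_{u+t}$, and (i) follows by right-continuity.

For (ii), apply (i) to $Y^j$, to $Y^jY^k-[Y^j,Y^k]$ and to $Y^jY^k-\cro{Y^j,Y^k}$. Note that $(K_{u+t})_{t>0}$ is $\bar\ff$-predictable whenever $K$ is $\ff$-predictable. Hence the shifted $\ff$-brackets are versions of the $\Q$-brackets, and we use these versions.

For (iii), approximate the terminal value in $L^2(\Q)$ by uniformly bounded linear combinations of indicators of rectangles, and apply (i).

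Finally, $\E_\Q[Y_\infty g|\bar\F_0]=Y_ug$ shows that $\bar\F_0=\bar\F^0_0$ up to $\Q$-null sets. On $\bar\F^0_0$ we have $\Pb=\Q$ by the definition of $\nu$. This gives (iv).
\end{proof}

When $\Pb\ll\Q$ we write $L^{\xi,\tau}:=L\circ\iota$.

\section{Capped entropy of an enlargement}

\subsection{Main results}
Almost every path of $L^\pi$ or $L^{\xi,\tau}$ converges and is bounded away from $0$, so the sum in \eqref{cap} has finitely many non-zero terms. For $q>0$, define the $q$-entropy and the capped $q$-entropy of the pair $(\ff,\gg)$ by
\[
H_q(\ff,\gg):=\sup_\pi\E\big[(\log^+L^\pi_\infty)^q\big],\qquad
\Hc_q(\ff,\gg):=\sup_\pi\E\big[(\Lambda(L^\pi)^+)^q\big],
\]
where $\pi$ runs over the finite disclosures. For a marked time with $\Pb\ll\Q$, define
\[
H_q(\xi,\tau):=\E\big[(\log^+L^{\xi,\tau}_\infty)^q\big]
=\E_{\Pb}\Big[\Big(\log^+\frac{d\Pb}{d\Q}\Big)^q\Big],\qquad
\Hc_q(\xi,\tau):=\E\big[(\Lambda(L^{\xi,\tau})^+)^q\big].
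\]
Clearly $\Hc_q\le H_q$ in both cases. Under \eqref{C} each $L^\pi$ is continuous, so $\Hc_q(\ff,\gg)=H_q(\ff,\gg)$.

\begin{theorem}\label{main}
Let $\ff\subset\gg$ be any filtrations satisfying the usual conditions. Let $1\le r<p<\infty$ and $\frac1r=\frac1p+\frac1\gamma$. The following conditions are equivalent:
\begin{itemize}
\item[(a)] $(\mathcal H')$ holds, and \eqref{ineq} holds with a finite constant;
\item[(b)] $\Hc_{\gamma/2}(\ff,\gg)<\infty$.
\end{itemize}
More precisely,
\[
1+C_{p,r}\asymp1+\Hc_{\gamma/2}(\ff,\gg)^{1/\gamma}.
\]
Under these conditions, and in particular if $H_{\gamma/2}(\ff,\gg)<\infty$, the space $H^p(\ff)$ is continuously embedded in $S^r(\gg)$.
\end{theorem}

\begin{theorem}\label{marked}
Let $\gg$ be given by \eqref{xitau}, for any random time $\tau$ and any real mark $\xi$, and let $p,r,\gamma$ be as above.
\begin{itemize}
\item[(i)] If $\Pb\ll\Q$, then $1+C_{p,r}\asymp1+\Hc_{\gamma/2}(\xi,\tau)^{1/\gamma}$.
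\item[(ii)] Under \eqref{C}, $C_{p,r}<\infty$ if and only if $\Pb\ll\Q$ and $H_{\gamma/2}(\xi,\tau)<\infty$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{thin}
Let $\tau$ be thin with exhausting sequence $(T_n)$, let $\xi$ take values in $\mathbb N$, and let $\gg$ be given by \eqref{xitau}. Put $z^{n,k}=z^{C_n^k}$. For any $\ff$, and whether or not $C_n^k\in\F_\infty$, we have $C_{p,r}<\infty$ if and only if
\begin{equation}\label{new}
\sum_{n,k}\E\bigg[\id_{C_n^k}\bigg(\bigg\{\log\frac{z^{n,k}_\infty}{z^{n,k}_{T_n}}
-\sum_{t>T_n}\Big(\log\frac{z^{n,k}_t}{z^{n,k}_{t-}}-2\Big)^+\bigg\}^+\bigg)^{\gamma/2}\bigg]<\infty .
\end{equation}
In particular, \eqref{old} always implies that $H^p(\ff)$ is continuously embedded in $S^r(\gg)$.
\end{corollary}

\begin{proof}
On $\{u=\infty\}$ we have $\Pb=\Q$. On $\{u<\infty\}$,
\[
\Q=\P(d\omega)\sum_{n,k}z^{n,k}_{T_n}\,\delta_{(T_n,k)},\qquad
\Pb=\P(d\omega)\sum_{n,k}z^{n,k}_\infty\,\delta_{(T_n,k)} .
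\]
Since $z^{n,k}_\infty=0$ on $\{z^{n,k}_{T_n}=0\}$, we get $\Pb\ll\Q$. By Lemma \ref{dec2}(i), $L^{\xi,\tau}_t=z^{n,k}_{T_n+t}/z^{n,k}_{T_n}$ on $C_n^k$. Now apply Theorem \ref{marked}(i) and the last assertion of Theorem \ref{main}.
\end{proof}

\begin{remark}
(a) If \eqref{C} holds and $C_n^k\in\F_\infty$, then \eqref{new} is \eqref{old}, and we recover \cite[Theorem 3.2]{A} for finite sums of integrals. That theorem is printed for a single integrator, $d=1$. Its sufficiency part is contained in ours. Its necessity part has to be read with sums, as Example \ref{ex:wf} shows.

(b) Assume \eqref{C} and let $\tau$ be $\F_\infty$-measurable. Then $C_{p,r}<\infty$ forces $\tau$ to be thin. Indeed, the set $\{u=\tau(\omega)<\infty,\ \nu(\omega;\{u\}\times\R)=0\}$ is $\Q$-null, hence $\Pb$-null by Theorem \ref{marked}(ii). So the graph of $\tau$ lies in the jump set of the adapted increasing process $\nu([0,t]\times\R)$.
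\end{remark}

\subsection{An inequality under a change of measure}
In this subsection $(\bar\Omega,\bar\ff,\Q)$ is any filtered probability space satisfying the usual conditions, and $\Pb\ll\Q$ has density process $L$ with $L_0=1$. \emph{Brackets are computed under $\Q$, and norms, including $\br\cdot_p$, under $\Pb$.} The compensators of $B$ under the two measures are written $B^\Q$ and $B^{\Pb}$.

Let $R_m=\inf\{t:L_t<1/m\}$, so that $\Pb(R_m<\infty)\le1/m$. The processes below are defined on $\bigcup_m\lb0,R_m\rb$, hence $\Pb$-a.s.\ at all times. Their local properties under $\Q$ are understood after stopping at each $R_m$. Put
\[
N=\frac1{L_-}\cdot L,\qquad\rho=\frac L{L_-}=1+\Delta N,\qquad
\psi(\rho)=\frac{\rho-1}{\rho+1},\qquad\varphi(\rho)=\frac{(\rho-1)^2}{\rho+1}.
\]
Thus $|\psi|\le1$ and $\varphi=(\rho-1)\psi=(1+\rho)\psi^2$. We use two forms of Girsanov's theorem \cite[Section III.3]{JS}. If $Z$ is a $\Q$-local martingale with bounded jumps, then $Z-\cro{Z,N}$ is a $\Pb$-local martingale. If $B$ is adapted and increasing with bounded jumps, then $B^{\Pb}=(\rho\cdot B)^\Q$.

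When $|f|$ is bounded by a multiple of $\varphi$, let $V(f)$ be the $\Q$-compensator of $\sum_{s\le\cdot}f(\rho_s)$. It exists because $\varphi(\rho)\le|\Delta N|\wedge|\Delta N|^2$. Define the predictable increasing process
\[
h:=\cro{N^c}+V(\varphi).
\]
Let $\hat\psi$ be the $\Q$-predictable projection of $\psi(\rho)$. Let $J$ be the $\Q$-local martingale null at $0$ with continuous part $N^c$ and jumps $\psi(\rho)-\hat\psi$. Then
\begin{equation}\label{J}
\Delta h\le2,\qquad|\Delta J|\le2,\qquad\cro{J,N}=h,\qquad d\cro J\le dh,\qquad d[J]^{\Pb}\le2\,dh .
\end{equation}
Indeed, the predictable projection of $\rho$ is $1$. This gives the first relation, since $\varphi\le1+\rho$. It also gives the third, since $[J,N]=\cro{N^c}+\sum\varphi(\rho)-\sum\hat\psi\,\Delta N$. Next, $\cro J=\cro{N^c}+V(\psi^2)-\sum\hat\psi^2$, and $V(\psi^2)-\sum\hat\psi^2$ is increasing. This gives the fourth relation, and also
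\[
d[J]^{\Pb}\le d\cro{N^c}+2\,dV(\rho\psi^2)+2\,dV(\psi^2)\le2\,dh .
\]

The next lemma is where the cap is used.

\begin{lemma}\label{expo}
With $\Lambda=\Lambda(L)$,
\[
\E_{\Pb}\exp\Big(\frac{h_\infty}8-\frac\Lambda2\Big)\le1,\qquad
\E_{\Pb}\exp(\Lambda-9h_\infty)\le1 .
\]
Consequently $\Theta:=1+\E_{\Pb}[(\Lambda^+)^{\gamma/2}]^{1/\gamma}$ satisfies $\Theta\asymp1+\norm{h_\infty^{1/2}}_\gamma$.
\end{lemma}

\begin{proof}
For $\beta\in\{-\frac12,1\}$, let
\[
U_t=L_t^{1+\beta}\exp\Big(-\beta\sum_{s\le t}(\log\rho_s-2)^+\Big),\qquad
g_\beta(\rho)=\rho\,(\rho\wedge e^2)^\beta-1-(1+\beta)(\rho-1),
\]
with $g_\beta(0)=\beta$. Then $|g_\beta|/\varphi$ is bounded. It\^o's formula gives $dU=U_-(dM+dk)$, where $M$ is a $\Q$-local martingale and
\[
k=\tfrac12\beta(1+\beta)\cro{N^c}+V(g_\beta).
\]
For $\rho\le e^2$,
\[
g_{-1/2}=-\tfrac12(\sqrt\rho-1)^2\le-\varphi/4,\qquad g_1=(\rho-1)^2\le(1+e^2)\varphi .
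\]
For $\rho\ge e^2$,
\begin{align*}
g_{-1/2}&=-(\tfrac12-e^{-1})\rho-\tfrac12\le-\rho/8\le-\varphi/8,\\
g_1&=(e^2-2)\rho+1\le(e^2-1)(\rho-1)\le(1+e^2)\varphi .
\end{align*}
Hence $dk\le dk'$, where $k'=-h/8$ if $\beta=-\frac12$ and $k'=9h$ if $\beta=1$. By Lemma \ref{super}, $Ue^{-k'}$ stopped at $R_m$ is a $\Q$-supermartingale. On $\{R_m=\infty\}$ we have $U_\infty=L_\infty e^{\beta\Lambda}$. Therefore
\[
\E_{\Pb}\big[e^{\beta\Lambda-k'_\infty};\,R_m=\infty\big]\le1,
\]
and we let $m\to\infty$.

It follows that $h_\infty\le4\Lambda^++8\eta_1$ and $\Lambda^+\le9h_\infty+\eta_2$, with $\eta_i\ge0$ and $\Pb(\eta_i>x)\le e^{-x}$. This proves the last assertion.
\end{proof}

Call $Z$ a \emph{test martingale} if $Z$ is bounded and $Z=K\cdot J$, where $K$ is bounded, predictable and zero outside some $\lb0,R_m\rb$.

\begin{proposition}\label{core}
\textup{(i)} Every bounded $\Q$-martingale $Z$ with $Z_0=0$ satisfies $\norm{Z_\infty}_r\lesssim\Theta\,\br Z_p$, provided $\Theta<\infty$.

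\textup{(ii)} If $\norm{Z_\infty}_r\le\kappa\br Z_p$ for all test martingales, then $\Theta\lesssim1+\kappa$.
\end{proposition}

\begin{proof}
(i) Under $\Pb$ we have $Z=M+A$, with $M$ a local martingale and $A=\cro{Z,N}$. Let $B=\sum|\Delta Z\,\psi(\rho)|$. Since $|\rho-1|=|\psi|+\rho|\psi|$,
\[
\int_0^\infty|dA|\le\int_0^\infty|d\cro{Z^c,N^c}|+B^\Q_\infty+B^{\Pb}_\infty .
\]
For every rational $\lambda>0$, the first two terms add up to at most $\frac\lambda2\cro Z_\infty+\frac1{2\lambda}h_\infty$. So they add up to at most $\cro Z_\infty^{1/2}h_\infty^{1/2}$. For the third term, Lemma \ref{comp}(i) and the Cauchy--Schwarz and H\"older inequalities give
\[
\norm{B^{\Pb}_\infty}_r\le r\,\norm{[Z]_\infty^{1/2}}_p\,
\Big\lVert\Big(\sum_t\psi(\rho_t)^2\Big)^{1/2}\Big\rVert_\gamma .
\]
The process $\sum\psi(\rho)^2$ has jumps at most $1$, and its $\Pb$-compensator is $V(\rho\psi^2)\le h$. By Lemmas \ref{comp}(ii) and \ref{expo}, the last norm is $\lesssim\Theta$. Hence $\norm{\int|dA|}_r\lesssim\Theta\br Z_p$. Since $[M]^{1/2}\le[Z]^{1/2}+\int|dA|$, the Burkholder--Davis--Gundy inequality completes the proof.

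(ii) Let $\alpha=\frac\gamma{2p}-\frac12$, so that $2\alpha+1=\frac\gamma p$ and $\alpha+1=\frac\gamma{2r}$. Put $w=(1+h)^\alpha$ and
\[
T=R_m\wedge\inf\{t:h_t\ge m\text{ or }|(w\cdot J)_t|\ge m\},\qquad
\mu=\E_{\Pb}\big[(1+h_T)^{\gamma/2}\big].
\]
By \eqref{J}, $Z=(w\cdot J)^T$ is a test martingale and $1\le\mu<\infty$. Since $1+h\le3(1+h_-)$, for each $a>-1$ the process $(1+h)^a\cdot h$ is comparable to $(1+h)^{a+1}-1$. Hence
\begin{equation}\label{w}
w^2\cdot h^T\lesssim D:=(1+h^T)^{\gamma/p},\qquad(1+h_T)^{\gamma/(2r)}\lesssim1+(w\cdot h)_T .
\end{equation}
Under $\Pb$ we have $Z=M+A$ with $A=w\cdot h^T$. By \eqref{J} and \eqref{w}, each of $\cro Z$, $[Z]^{\Pb}$, $(\Delta Z)^2$ and $[A]$ is $\lesssim D$. The process $D$ is predictable and increasing, and $\norm{D_\infty^{1/2}}_p=\mu^{1/p}$. Lemma \ref{comp}(ii) gives $\br Z_p\lesssim\mu^{1/p}$. As $[M]\le2[Z]+2[A]$, we also get $\norm{M_\infty}_r\lesssim\mu^{1/p}$. Thus, by \eqref{w},
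\[
\mu^{1/r}\lesssim1+\norm{A_\infty}_r\le1+\norm{Z_\infty}_r+\norm{M_\infty}_r\lesssim(1+\kappa)\,\mu^{1/p}.
\]
So $\mu^{1/\gamma}\lesssim1+\kappa$. As $m\to\infty$, $T\uparrow\infty$ $\Pb$-a.s., and Lemma \ref{expo} gives the result.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\emph{Step 1: upper bound on $C_{p,r}$.} Assume (b). We apply Lemma \ref{closure} with $\mathcal C_t=\G_t$. Let $X=\sum_j\zeta_j(Y^j-Y^j_{\cdot\wedge s_j})$ be a simple integral. Choose $\pi$ whose times include all the $s_j$, with $\mathcal P_i$ generated by the $\zeta_j$ for which $s_j\le t_i$. Regard $\zeta_j$ as a function of $c\in\mathcal P_n$. By Lemma \ref{dec1}, the same formula then defines a bounded $\Q$-martingale $Z$ with $Z\circ\iota=X$ and $\br Z_p=\br X_p$. Proposition \ref{core}(i) gives
\[
\norm{X_\infty}_r\lesssim\big(1+\Hc_{\gamma/2}(\ff,\gg)^{1/\gamma}\big)\br X_p .
\]
Lemma \ref{closure} now yields $(\mathcal H')$ and the bound.

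\emph{Step 2: lower bound on $C_{p,r}$.} Assume (a), fix $\pi$, and let $Z=K\cdot J$ be a test martingale on the space of Lemma \ref{dec1}. For $l\ge1$, let $\Gamma_l$ be the predictable set which coincides with $\{z^{c_i}_-\ge1/l\}$ on $(t_i,t_{i+1}]$. For an atom $C$, put
\[
N^{C,l}=\big(\id_{\{z^C_-\ge1/l\}}/z^C_-\big)\cdot z^C .
\]
Let $J^{C,l}$ be the $\ff$-local martingale built from $N^{C,l}$ in the way $J$ was built from $N$. Its jumps are bounded by $2$. It remains a $(\Q,\bar\ff)$-local martingale, so the construction gives the same result in $\bar\ff$. By the last assertion of Lemma \ref{dec1},
\[
Z^l:=\id_{\Gamma_l}\cdot Z=\sum_{i=0}^n\sum_{C\in\mathcal P_i}\big(K\id_{\{c_i=C\}}\id_{(t_i,t_{i+1}]}\big)\cdot J^{C,l}.
\]
Since $\iota^{-1}(\bar\F_t)\subset\G_t$, composition with $\iota$ turns these integrands into $\gg$-predictable processes. It commutes with stochastic integration, by a monotone class argument and $\Pb\ll\Q$. So $Z^l\circ\iota$ is an integral with the same brackets as $Z^l$, and
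\[
\norm{Z^l_\infty}_r\lesssim C_{p,r}\br{Z^l}_p\le C_{p,r}\br Z_p .
\]
Under $\Pb$, almost surely $\Gamma_l=(0,\infty)$ for large $l$, and then $Z^l=Z$. Fatou's lemma gives $\norm{Z_\infty}_r\lesssim C_{p,r}\br Z_p$. By Proposition \ref{core}(ii),
\[
\E\big[(\Lambda(L^\pi)^+)^{\gamma/2}\big]^{1/\gamma}\lesssim1+C_{p,r},
\]
uniformly in $\pi$.

\emph{Step 3: the embedding.} Let $Y\in H^p(\ff)$ and $S_t=\sup_{s\le t}|\Delta Y_s|$. We use Davis' decomposition $Y=Y'+Y''$, where $Y''$ is the $\ff$-compensated sum of the jumps with $|\Delta Y|>2S_-$. The absolute values of these jumps add up to at most $2S_\infty$, and $|\Delta Y'|\le4S_-$.

Lemma \ref{comp}(i), applied first in $\ff$ and then in $\gg$, gives $\norm{\int|dY''|}_p\lesssim\norm Y_{H^p}$ and $\norm{Y''}_{S^r(\gg)}\lesssim\norm Y_{H^p}$. In particular $\norm{Y'}_{H^p}\lesssim\norm Y_{H^p}$. Lemma \ref{comp}(ii) with $D=16S_-^2$ then gives $\br{Y'}_p\lesssim\norm Y_{H^p}$. Since $Y'$ is locally bounded, \eqref{ineq} applies to it. Hence $\norm Y_{S^r(\gg)}\lesssim(1+C_{p,r})\norm Y_{H^p}$. \qed

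\subsection{Proof of Theorem \ref{marked}}
We work on the space of Section \ref{s:marked}. In Steps 1 and 2 we assume $\Pb\ll\Q$, so that $\Theta=1+\Hc_{\gamma/2}(\xi,\tau)^{1/\gamma}$.

\emph{Step 1: upper bound on $C_{p,r}$.} We apply Lemma \ref{closure} with $\mathcal C_s$ the algebra generated by $\F_s$ and the sets $\{\tau\le s,\ (\tau,\xi)\in B\}$, $B$ Borel. A coefficient at time $s$ of a simple integral is a finite sum of products $\eta\,g(\tau,\xi)$, where $\eta$ is bounded and $\F_s$-measurable and $g$ is bounded and constant on $\{u>s\}$. Absorbing $\eta$ into the integrator changes neither the integral nor its brackets. So we may write $X=\sum_jg_j(\tau,\xi)Y^j$, where $Y^j$ is a bounded $\ff$-martingale vanishing on $[0,s_j]$ and $g_j=a_j$ on $\{u>s_j\}$.

Up to time $\tau$, $X$ and its brackets coincide with the $\ff$-martingale $\sum_ja_jY^j$ and its brackets. Lemma \ref{before} gives $\norm{X_\tau}_r\lesssim\br X_p$. The process $X-X^\tau$ is associated with an element of $\mathcal D$. Lemma \ref{dec2}(ii) and Proposition \ref{core}(i) give $\norm{X_\infty-X_\tau}_r\lesssim\Theta\br X_p$. Therefore $C_{p,r}\lesssim\Theta$.

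\emph{Step 2: lower bound on $C_{p,r}$.} Assume $C_{p,r}<\infty$, and let $Z$ be a bounded $\Q$-martingale null at $0$. Take $Z^n\in\mathcal D$ with $|Z^n|\le b$ and $Z^n\to Z$ in $L^2(\Q)$, and let $X^n$ be the associated integrals. Put $W=([Z]_\infty+\cro Z_\infty)^{1/2}$, and define $W_n$ likewise from $Z^n$. Then $W_n\to W$ in $L^2(\Q)$. Along a subsequence, $(Z^n_\infty,W_n)\to(Z_\infty,W)$ $\Pb$-a.s.

Fix $a>0$ and stop $X^n$ when $[X^n]+\cro{X^n}$ first exceeds $a^2$. This is a $\gg$-stopping time, and the jumps of $[X^n]+\cro{X^n}$ are at most $8b^2$. So \eqref{ineq} gives
\[
\norm{Z^n_\infty\id_{\{W_n\le a\}}}_{L^r(\Pb)}\lesssim C_{p,r}\,\norm{W_n\wedge(a+3b)}_{L^p(\Pb)} .
\]
Let $n\to\infty$, using Fatou's lemma on the left and bounded convergence on the right. Then let $a\to\infty$. We obtain $\norm{Z_\infty}_{L^r(\Pb)}\lesssim C_{p,r}\br Z_p$, and Proposition \ref{core}(ii) completes the proof of (i).

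\emph{Step 3: the continuous case.} Assume \eqref{C}. By Lemma \ref{dec2}(iii), all bounded $\Q$-martingales are continuous, hence so are all uniformly integrable ones. So $\Hc_q(\xi,\tau)=H_q(\xi,\tau)$ when $\Pb\ll\Q$. It remains to show that $C_{p,r}<\infty$ implies $\Pb\ll\Q$.

Let $E=\bigcup_jB_j\times D_j$, where $B_j\in\F_\infty$ and $(D_j)$ is a finite Borel partition of $[0,\infty]\times\R$. Suppose that $\Q(E)\le\delta$, with $0<\delta<1/4$. Put $M_t=\sum_j\id_{D_j}(\tau,\xi)z^{B_j}_t$. Then $\E[M_\tau]=\Q(E)$ and $M_\infty=\id_E\circ\iota$. Consider the integral
\[
X=\sum_j\frac{\id_{D_j}(\tau,\xi)\id_{\rb\tau,\infty\lb}}{\delta+z^{B_j}}\cdot z^{B_j}.
\]
By It\^o's formula,
\[
X_t=\frac12\cro X_t+\log\frac{\delta+M_t}{\delta+M_\tau}\qquad\text{for }t\ge\tau .
\]
Let $y=\log(1/\delta)$ and $T=\inf\{t:\cro X_t=2y\}$. The event $\{\delta+M_\tau\le\sqrt\delta\}$ has probability at least $1-2\sqrt\delta$. On this event $X_T\ge y/2$ if $T<\infty$, and also if $T=\infty$ and $M_\infty=1$. Since $\br{X^T}_p\le2\sqrt y$, Markov's inequality and \eqref{ineq} give
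\[
\Pb(E)\lesssim\sqrt\delta+C_{p,r}\,y^{-1/2}.
\]
The right side tends to $0$ with $\delta$, and the sets $E$ form an algebra generating the product $\sigma$-field. Hence $\Pb\ll\Q$. \qed

\section{Examples}\label{s:ex}
In all three examples $\tau=0$ and $\xi$ is discrete.

\begin{example}[The cap is needed]
Let $n\ge1$ and $m\ge8$ be random integers which generate $\F_0$. Given them, let $\ff$ reveal at the times $1,\dots,n$ independent letters, uniform on $\{1,\dots,m\}$. Let $\xi$ encode the resulting word. The process $L^{\xi,0}$ is multiplied by $m>e^2$ at each of these times, so
\[
H_q(\xi,0)=\E[(n\log m)^q],\qquad\Hc_q(\xi,0)=\E[(2n)^q].
\]
Thus \eqref{ineq} holds if and only if $\E[n^{\gamma/2}]<\infty$, whatever the law of $m$. It can hold for all $r<p$ while $H_q(\xi,0)=\infty$ for all $q>0$.
\end{example}

\begin{example}[Both brackets are needed]
Let $\ff$ be generated by a standard Poisson process $\Pi$. Put $Y_t=\Pi_t-t$ and $\xi=\id_{\{\Pi_1=0\}}$. All entropies $H_q(\xi,0)$ are finite. The integral $X=(\xi\id_{(0,1]})\cdot Y$ has $[X]=0$ and $X_1=-\xi$. So $\cro X$ cannot be dropped from \eqref{ineq}.

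Next, the event $B=\{\Pi_{1-\varepsilon}=0<\Pi_1\}$ belongs to $\G_{1-\varepsilon}$ and has probability of order $\varepsilon$. The integral $X=(\id_B\id_{(1-\varepsilon,1]})\cdot Y$ has $X_1\ge(1-\varepsilon)\id_B$ and $\cro X_1=\varepsilon\id_B$. The ratio $\norm{X_1}_r/\norm{\cro X_1^{1/2}}_p$ is therefore at least of order $\varepsilon^{1/\gamma-1/2}$. So $[X]$ cannot be dropped when $\gamma>2$.
\end{example}

\begin{example}[Finite sums are needed]\label{ex:wf}
Let $\ff$ be generated by independent Brownian motions $(B^i)_{i\ge1}$, so that \eqref{C} holds. Take $p_i>0$ with $\sum p_i=1$ and $\sum p_i\log(1/p_i)=\infty$. Let
\[
dU^i=\sqrt{U^i}\,dB^i,\qquad U^i_0=p_i,\qquad S=\sum_iU^i .
\]
The extinction times of the $U^i$ are independent, with distribution functions $e^{-2p_i/t}$. By the Borel--Cantelli lemma, only finitely many of them exceed any given $t>0$. Let $\xi$ be the index of the largest one and $\sigma$ the second largest one. The processes $z^i=U^i/S$, stopped at $\sigma$, satisfy
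\[
dz^i=S^{-1/2}\Big(\sqrt{z^i}\,dB^i-z^i\sum_j\sqrt{z^j}\,dB^j\Big),\qquad
d\cro{z^i}=\frac{z^i(1-z^i)}S\,dt
\]
on $[0,\sigma]$, and $z^i_\sigma=\id_{\{\xi=i\}}$. Hence $z^i_t=\P(\xi=i|\F_t)$ and $H_1(\xi,0)=\infty$.

The family $(z^i)$ is a time-changed Wright--Fisher diffusion, and we use the classical bound on its mean fixation time \cite{Li}. Apply It\^o's formula to $f(z^i)$ before $\sigma$, with $f(x)=-(1-x)\log(1-x)\in[0,x]$. This gives $\frac12\E\int_0^\sigma z^iS^{-1}dt\le f(p_i)\le p_i$. Summing over $i$, we get $\E\int_0^\sigma S^{-1}dt\le2$.

Now let $Y=\sum_jy^j\cdot B^j$ be any $\ff$-local martingale null at $0$, and let $|y|^2=\sum_j(y^j)^2$. On $\{\xi=i\}$ its $\gg$-drift is $d\cro{Y,z^i}/z^i=a^i\,dt$ (see \cite[Theorem 2.2]{A}), where
\[
a^i=\id_{[0,\sigma]}S^{-1/2}\Big(\frac{y^i}{\sqrt{z^i}}-\sum_j\sqrt{z^j}\,y^j\Big),\qquad
\sum_{i:\,z^i>0}z^i(a^i)^2\le\id_{[0,\sigma]}\frac{|y|^2}S .
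\]
So $\E\int(a^\xi/|y|)^2dt\le2$, with $0/0=0$. By the Cauchy--Schwarz inequality, every $X=G\cdot Y$ with a \emph{single} integrator satisfies
\[
\norm X_{S^1(\gg)}\le(1+\sqrt2)\,\norm{\cro X_\infty^{1/2}}_2 .
\]
Thus neither the inequality for $d=1$ nor the embedding $H^2(\ff)\subset S^1(\gg)$ implies finite entropy, even under \eqref{C} and with $\xi$ measurable with respect to $\F_\infty$.
\end{example}

\appendix
\section{Compensators}
The two lemmas of this appendix are standard; see \cite{DM,LLP}.

\begin{lemma}\label{comp}
Let $B$ be adapted, increasing and locally integrable, with $B_0=0$ and compensator $\widetilde B$.

\textup{(i)} For $q\ge1$, $\norm{\widetilde B_\infty}_q\le q\norm{B_\infty}_q$. For $0<q\le1$, $\norm{B_\infty}_q\le c_q\norm{\widetilde B_\infty}_q$.

\textup{(ii)} If $\Delta B\le D$ with $D$ predictable and increasing, then for every $q>0$
\[
\norm{B_\infty}_q\le c_q\big(\norm{\widetilde B_\infty}_q+\norm{D_\infty}_q\big),\qquad
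\norm{\widetilde B_\infty}_q\le c_q\big(\norm{B_\infty}_q+\norm{D_\infty}_q\big).
\]
\end{lemma}

\begin{proof}
Part (i) is in \cite{LLP}. For the two remaining cases of (ii), note that $W=\varepsilon+B_-+D$ is predictable and dominates $\varepsilon+B$. If $q>1$, then
\[
\E[B_\infty^q]\le q\,\E\int W^{q-1}d\widetilde B\le q\norm{W_\infty}_q^{q-1}\norm{\widetilde B_\infty}_q,
\]
and we conclude by localisation and Young's inequality. If $q<1$, then
\[
\E[W_\infty^{q-1}\widetilde B_\infty]\le\E\int W^{q-1}dB\le\E[W_\infty^q]/q,
\]
and H\"older's inequality gives $\E[\widetilde B_\infty^q]\le q^{-q}\E[W_\infty^q]$. In both cases let $\varepsilon\to0$.
\end{proof}

\begin{lemma}\label{super}
Let $U\ge0$ satisfy $U_0=1$ and $dU=U_-(dM+dk)$, with $M$ a local martingale. Let $k$ and $k'$ be predictable, of finite variation and null at $0$, with $dk\le dk'$. Then $Ue^{-k'}$ is a supermartingale.
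\end{lemma}

\begin{proof}
We have $d(Ue^{-k'})=e^{-k'}dU+U_-\,de^{-k'}$, and $de^{-k'}\le-e^{-k'}dk'$ by convexity. So $Ue^{-k'}$ is a non-negative local supermartingale.
\end{proof}

\section{Auxiliary lemmas}
Let $(\mathcal C_t)$ be an increasing family of algebras such that $\gg$ is the usual augmentation of $(\sigma(\mathcal C_t))$. A \emph{simple integral} is a finite sum
\[
X=\sum_j\zeta_j\,(Y^j-Y^j_{\cdot\wedge s_j}),
\]
where $s_j$ is deterministic, $Y^j$ is a bounded $\ff$-martingale, and $\zeta_j$ is a linear combination of indicators of sets in $\mathcal C_{s_j}$. Its integrands are $\zeta_j\id_{(s_j,\infty)}$. Both $X$ and $\br X_p$ are defined without $(\mathcal H')$.

\begin{lemma}\label{closure}
If $\kappa<\infty$ and $\norm{X_\infty}_r\le\kappa\br X_p$ for all simple integrals, then $(\mathcal H')$ holds and $C_{p,r}\lesssim1+\kappa$.
\end{lemma}

\begin{proof}
The brackets of a bounded martingale have moments of all orders. Replace $s_j$ by $s_j+\varepsilon$, approximate the coefficients boundedly in probability, and let $\varepsilon\to0$. By dominated convergence, the hypothesis extends to all bounded $\G_{s_j}$-measurable $\zeta_j$.

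Let $Y$ be a bounded $\ff$-martingale and $(t_i)$ a finite subdivision. Taking signs as coefficients, we get
\[
\E\sum_i\big|\E[Y_{t_{i+1}}-Y_{t_i}|\G_{t_i}]\big|\le\kappa\br{Y-Y_0}_p .
\]
So $Y$ is a $\gg$-quasimartingale, hence a $\gg$-semimartingale. Every local martingale is the sum of a locally bounded one and a process of finite variation, so $(\mathcal H')$ holds.

Fix bounded martingales $Y^1,\dots,Y^d$ and $t<\infty$. The inequality $\norm{X_t}_r\le\kappa\br X_p$ holds for elementary integrands. It is preserved under bounded pointwise limits of $(G^1,\dots,G^d)$, by dominated convergence and Fatou's lemma. So it holds for all bounded predictable integrands.

Now let $X$ be any integral, with canonical decomposition $X=M+A$ in $\gg$. By stopping, we may assume that the horizon is finite and that the $Y^j$ and $V=\int_0^\infty|dA|$ are bounded. Take a predictable $K$ with values $\pm1$ such that $K\,dA=|dA|$. Then $V=(K\cdot X)_\infty-(K\cdot M)_\infty$, so
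\[
\norm V_r\lesssim\kappa\br X_p+\norm{[M]_\infty^{1/2}}_r .
\]
Since $[A]_\infty\le V\sup|\Delta A|$, for every $\varepsilon>0$ we have
\[
[M]_\infty^{1/2}\le[X]_\infty^{1/2}+\varepsilon V+\varepsilon^{-1}\sup_t|\Delta A_t| .
\]
Finally, $\Delta A$ is the predictable projection of $\Delta X$, so $\sup|\Delta A|\le\sup_t\E[[X]_\infty^{1/2}|\G_t]$. As $p>1$, Doob's inequality gives $\norm{\sup|\Delta A|}_p\lesssim\br X_p$. Choosing $\varepsilon$ small completes the proof.
\end{proof}

The last lemma shows that the period before $\tau$ never affects the criterion. Inequalities of this kind are due to Yor \cite{Yo2} and to Barlow, Jacka and Yor \cite{BJY}; the supermartingale used in the proof comes from \cite{BJY}.

\begin{lemma}\label{before}
Let $Y$ be a bounded $\ff$-martingale with $Y_0=0$, and put $W=[Y]+\cro Y$. Then $\norm{Y_\tau}_r\lesssim\norm{W_\tau^{1/2}}_p$ for every random time $\tau$.
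\end{lemma}

\begin{proof}
Let $\theta\in\R$ and $U=\exp(\theta Y-\theta^2[Y]/2)$. Since $e^{x-x^2/2}\le1+x+x^2/2$, It\^o's formula gives $dU=U_-(dM+dk)$ with $dk\le\theta^2d\cro Y/2$. By Lemma \ref{super}, $\exp(\theta Y-\theta^2W/2)$ is a supermartingale. The maximal inequality with $\theta=\pm\lambda/a^2$ yields
\[
\P(|Y_\tau|>\lambda)\le2e^{-\lambda^2/(2a^2)}+\P(W_\tau>a^2).
\]
By homogeneity we may assume $\norm{W_\tau^{1/2}}_p\le1$. For $\lambda\ge2$ take $a^2=\lambda^2/(2p\log\lambda)$. Then
\[
\P(|Y_\tau|>\lambda)\le\lambda^{-p}\big(2+(2p\log\lambda)^{p/2}\big).
\]
Since $r<p$, this is integrable against $\lambda^{r-1}d\lambda$ on $[2,\infty)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{A} A.~Aksamit, Entropy and additional utility of a discrete information disclosed progressively in time, arXiv:2603.24266, 2026.

\bibitem{ACJ} A.~Aksamit, T.~Choulli and M.~Jeanblanc, Thin times and random times' decomposition, \emph{Electronic Journal of Probability}, 26:1--22, 2021.

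\bibitem{ADI1} S.~Ankirchner, S.~Dereich and P.~Imkeller, The Shannon information of filtrations and the additional logarithmic utility of insiders, \emph{The Annals of Probability}, 34(2):743--778, 2006.

\bibitem{ADI2} S.~Ankirchner, S.~Dereich and P.~Imkeller, Enlargement of filtrations and continuous Girsanov-type embeddings, in \emph{S\'eminaire de Probabilit\'es XL}, pp.~389--410, Springer, 2007.

\bibitem{BJY} M.~T.~Barlow, S.~D.~Jacka and M.~Yor, Inequalities for a pair of processes stopped at a random time, \emph{Proceedings of the London Mathematical Society}, 52:142--172, 1986.

\bibitem{DM} C.~Dellacherie and P.-A.~Meyer, \emph{Probabilit\'es et potentiel, Chapitres V \`a VIII}, Hermann, 1980.

\bibitem{Ja} J.~Jacod, \emph{Calcul stochastique et probl\`emes de martingales}, Springer, 1979.

\bibitem{JS} J.~Jacod and A.~N.~Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd ed., Springer, 2003.

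\bibitem{LLP} E.~Lenglart, D.~L\'epingle and M.~Pratelli, Pr\'esentation unifi\'ee de certaines in\'egalit\'es de la th\'eorie des martingales, in \emph{S\'eminaire de Probabilit\'es XIV}, pp.~26--48, Springer, 1980.

\bibitem{Li} R.~A.~Littler, Loss of variability at one locus in a finite population, \emph{Mathematical Biosciences}, 25:151--163, 1975.

\bibitem{Me} P.-A.~Meyer, Sur un th\'eor\`eme de J.~Jacod, in \emph{S\'eminaire de Probabilit\'es XII}, pp.~57--60, Springer, 1978.

\bibitem{So} S.~Song, Local solution method for the problem of enlargement of filtration, arXiv:1302.2862, 2013.

\bibitem{Yo1} M.~Yor, Entropie d'une partition, et grossissement initial d'une filtration, in \emph{Grossissements de filtrations: exemples et applications}, pp.~45--58, Springer, 1985.

\bibitem{Yo2} M.~Yor, In\'egalit\'es de martingales continues arr\^et\'ees \`a un temps quelconque, in \emph{Grossissements de filtrations: exemples et applications}, pp.~110--146, Springer, 1985.

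\end{thebibliography}

\end{document}
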